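# Gradient Descent Is Nearly Optimal for All but a Three-Dimensional Set of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Under adversarial label noise, gradient descent on the logistic loss learns halfspaces to classification error $\tilde O(\mathsf{OPT}^{1/2})$, and this is tight for the worst pair of marginal and target. We fix the marginal and ask how many targets are hard. For any well-behaved marginal with a bounded density, however rough, and any $\alpha\in(1/2,1]$, we show that the error is $\tilde O(\mathsf{OPT}^{\alpha})$ outside a set of targets of Hausdorff dimension at most $4\alpha-1$. In particular, the error is $\tilde O(\mathsf{OPT})$ outside a set of dimension at most three, whatever the ambient dimension. A single marginal within a constant factor of the Gaussian shows that the bound is sharp for every $\alpha$. We also give a smoothed analysis whose constants do not depend on the ambient dimension. Perturbing an arbitrary target by $\sigma$ along any three directions reduces the error to $\tilde O(\mathsf{OPT}/\sigma)$, which is tight up to logarithmic factors.

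## 1 Introduction

We study how the robustness of logistic regression depends on the halfspace being learned. Let $\mathcal D$ be a distribution over $(x,y)\in\mathbb R^d\times\{\pm1\}$ with marginal $\mathcal D_x$, let $\ell(z)=\log(1+e^{-z})$, and write
$$\mathrm{err}(w):=\mathbb P(\mathrm{sgn}(w^\top x)\ne y),\qquad F(w):=\mathbb E\,\ell(yw^\top x).$$
Let $\mathsf{OPT}$ be the smallest error of a halfspace, attained at a unit vector $\bar v$. Frei, Cao and Gu (2021) analyzed gradient descent on $F$ through the *soft margin function* $\phi_{\bar v}(\gamma):=\mathbb P(|\bar v^\top x|\le\gamma)$. They obtained error $\tilde O(\mathsf{OPT}^{1/2})$ for sub-exponential, anti-concentrated marginals. Ji et al. (2022) showed that the square root is necessary, using a marginal whose density jumps exactly at the target's decision boundary.

In that example the marginal and the target are designed together, and a rough density cannot be aligned with every hyperplane at once. So for how many targets can one marginal be bad?

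To make this precise, call $w$ *$\nu$-optimal* if $F(w)\le F(w')+\nu^2$ whenever $\|w'\|\le\nu^{-2}$. Minimizers of $F$ have this property, and so does the output of online SGD after $\mathrm{poly}(d,1/\nu)$ steps (Lemma 4.1). For a fixed marginal and $\nu\in(0,1/4]$, define
$$\mathrm{Err}(\bar v,\nu):=\sup\{\mathrm{err}(w):\ \mathcal D\text{ has marginal }\mathcal D_x,\ \ \mathrm{err}(\bar v)\le\nu,\ \ w\text{ is }\nu\text{-optimal}\}.$$
The label noise is thus adversarial and may depend on both the marginal and the target. The *error exponent* of a target is
$$a(\bar v):=\liminf_{\nu\to0}\frac{\log \mathrm{Err}(\bar v,\nu)}{\log\nu}.$$
For the well-behaved marginals of Definition 3.1, it lies in $[1/2,1]$. We prove the following for such marginals.

1. **The hard targets form a low-dimensional set.** If $\mathcal D_x$ has a bounded density, then
$$\dim\{\bar v:a(\bar v)<\alpha\}\le\min\{4\alpha-1,\ d-1\}\qquad\text{for all }\alpha\in(1/2,1].$$
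One marginal attains equality for all $\alpha$ at once (Corollary 5.4 and Theorem 6.1).

2. **Every regular prior has an exact exponent.** Suppose the target is drawn from a $\beta$-dimensional regular prior, with $1\le\beta\le3$. The worst marginal with bounded density then gives exponent exactly $(\beta+1)/4$, regardless of $d$ (Theorem 6.1).

3. **Three directions of randomness suffice.** Perturb any target by $\sigma$ along any three directions. If the marginal has a bounded density on the resulting four-dimensional subspace, the error is $\tilde O(\nu/\sigma)$, with no dependence on $d$. This is tight for $\sigma\gtrsim\sqrt\nu$ (Corollary 5.5 and Theorem 6.2).

All three upper bounds follow from one estimate, Lemma 5.2. Table 1 compares them with earlier results.

**Table 1.** Classification error of logistic regression.

| Source | Marginal | Targets | Error | Lower bound |
|---|---|---|---|---|
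| Frei et al. (2021) | sub-exponential, anti-concentrated | all | $\tilde O(\mathsf{OPT}^{1/2})$ | $\Omega(\mathsf{OPT}^{1/2})$ (Ji et al., 2022) |
| Ji et al. (2022) | well-behaved, radially Lipschitz | all | $\tilde O(\mathsf{OPT})$ | $\mathsf{OPT}$ (trivial) |
| This paper | well-behaved, bounded density | outside dimension $4\alpha-1$ | $\tilde O(\mathsf{OPT}^{\alpha})$ | dimension is sharp |
| This paper | well-behaved, bounded 4-dimensional projections | any, perturbed by $\sigma$ | $\tilde O(\mathsf{OPT}/\sigma)$ | $\Omega(\mathsf{OPT}/\sigma)$ |

Section 2 discusses related work. Section 3 introduces the gradient of the soft margin with respect to the halfspace, and Section 4 shows that this gradient controls the classification error. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Error $O(\mathsf{OPT})$ can be reached efficiently by localization under isotropic log-concave marginals (Awasthi, Balcan and Long, 2017). It can also be reached by SGD on a non-convex loss under well-behaved marginals (Diakonikolas et al., 2020). The latter work shows that minimizers of convex surrogates lose at least a logarithmic factor. Like Frei et al. (2021), we are concerned with what the standard convex method achieves.

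The closest work is Ji et al. (2022). Besides their lower bound, they prove an $\tilde O(\mathsf{OPT})$ bound when all two-dimensional densities are Lipschitz in the angle. They also give a two-phase algorithm that does not need this assumption. Their proof separates a noise term, a curvature term and a rotation term, and our Proposition 4.2 is a gradient version of that decomposition. They control the rotation term by assuming smoothness. We show that, without any smoothness, it is small for all but a few targets.

Smoothed analysis is due to Spielman and Teng (2004). Its recent uses in agnostic learning perturb the *inputs* (Chandrasekaran et al., 2024; Diakonikolas and Kane, 2026). We leave the inputs unchanged and perturb the target.

Our proof borrows from geometric measure theory. There, projections of a measure are known to be regular outside small sets of directions (Kaufman, 1968; Falconer, 1982; Peres and Schlag, 2000). Bounding a linearized maximal function by an energy integral is a classical device for exceptional sets of Fourier series (see Beurling, 1940, and Zygmund, 1959, Chapter XIII). What we add is the two-sided link to classification error, a vector-valued estimate free of the ambient dimension, and the matching constructions.

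### 2.1 Notation

Barred vectors have unit norm. We write $B(v,\rho)$ for a closed Euclidean ball, $\mathcal N$ for the standard Gaussian measure, $\mathcal H^\beta$ for Hausdorff measure and $\dim$ for Hausdorff dimension. A *prior* is a Borel probability measure on the unit sphere. We put $\kappa:=\nu\log(1/\nu)$. Unless stated otherwise, $c,C>0$ depend only on the parameter $U$ defined below. Integrals and probabilities involving $\mathrm{Err}$ are understood as outer ones, since our proofs bound it by a Borel function.

## 3 The Gradient of the Soft Margin

We use the distributional assumptions of Diakonikolas et al. (2020) and Ji et al. (2022), in the following form.

**Definition 3.1.** Let $d\ge2$ and $U\ge1$. The marginal is *well-behaved* if:

- $\mathbb P(|\bar u^\top x|\ge t)\le Ue^{-t/U}$ for all $\bar u$ and $t\ge 0$.
- Each two-dimensional projection has a density $p$ with $U^{-1}\mathbb 1(\|z\|\le1/U)\le p(z)\le q(\|z\|)$, where $q\le U$ and $\int_0^\infty tq(t)\,dt\le U$.

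It is *anti-concentrated on a subspace $H$* if its projection onto $H$ has a density bounded by $U$.

These conditions are preserved when $U$ is increased, and they impose no continuity. We assume throughout that $\mathcal D_x$ is well-behaved.

**Example 3.2.** Call $\mathcal D_x$ *near-Gaussian* if $1/3\le d\mathcal D_x/d\mathcal N\le3$. Every projection then satisfies the same bounds. So $\mathcal D_x$ is well-behaved and anti-concentrated on all subspaces, with $U$ an absolute constant.

**Lemma 3.3.** The following hold.

(a) For all $\bar u$ and $\gamma>0$, we have $c\min(1,\gamma)\le\phi_{\bar u}(\gamma)\le C\gamma$.

(b) Two halfspaces at angle $\theta$ disagree with probability between $c\theta$ and $C\theta$.

(c) For an event $\mathcal A$ of probability at most $\pi\le1$, we have $\mathbb E[|\bar u^\top x|\mathbb 1_{\mathcal A}]\le C\pi\log(e/\pi)$.

(d) For any square-integrable $f$, we have $\|\mathbb E[fx]\|\le C(\mathbb Ef^2)^{1/2}$.

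*Proof.* For (a) and (b), integrate the density bounds in polar coordinates, noting that $\int_0^\infty q\le2U$. For (c), split according to whether $|\bar u^\top x|$ exceeds $2U\log(e/\pi)$. For (d), use Cauchy–Schwarz and $\mathbb E(\bar u^\top x)^2\le C$. ∎

Since $\ell(z)=\ell(|z|)+(-z)_+$, the logistic risk splits as
$$F(w)=\Phi(w)+\mathbb E(-yw^\top x)_+,\qquad \Phi(r\bar v):=\mathbb E\,\ell(r|\bar v^\top x|)=\int_0^\infty\frac{\phi_{\bar v}(t/r)}{1+e^t}\,dt\le\frac Cr.\tag{3.1}$$
The term $\Phi$ is an average of the soft margin function and does not involve the labels. The bound of Frei et al. depends on its size. Ours depends on its gradient.

**Definition 3.4.** Let $\psi(t):=\mathrm{sgn}(t)/(1+e^{|t|})$. For $w\ne0$, the *soft margin gradient* is
$$b(w):=-\nabla\Phi(w)=\mathbb E[\psi(w^\top x)\,x].$$

The function $\psi$ is odd, satisfies $|\psi(t)|\le e^{-|t|}$, and is 1-Lipschitz on each open half-line. By dominated convergence, $b$ is continuous away from the origin.

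Fix a target $\bar v$, let $y^*=\mathrm{sgn}(\bar v^\top x)$, and let $F_0$ be the risk under the labels $y^*$. Because $\ell(-z)=\ell(z)+z$, label noise perturbs the risk linearly:
$$F(w)=F_0(w)+w^\top \zeta,\qquad \zeta:=\mathbb E[y^*x\,\mathbb 1(y\ne y^*)].$$
Lemma 3.3(c) gives $\|\zeta\|\le C\kappa$ when $\mathrm{err}(\bar v)\le\nu$. Moreover,
$$F_0(r\bar v)=\Phi(r\bar v),\qquad\nabla F(r\bar v)=\zeta-b(r\bar v),\qquad\nabla^2F(w)=\mathbb E[\ell''(w^\top x)xx^\top].\tag{3.2}$$

## 4 The Soft Margin Gradient Determines the Error of Gradient Descent

We first record that SGD finds the points covered by $\mathrm{Err}$. The proof is standard and appears in Appendix A.

**Lemma 4.1.** Let $\varepsilon,\delta\in(0,1/4]$ and $B_X^2\ge\max(1,\mathbb E\|x\|^2)$. Run online SGD from the origin with step size $\eta=(\delta\varepsilon^2/(4B_X))^2$ for $T\ge\varepsilon^{-4}\eta^{-2}$ steps. With probability at least $1-\delta$, the average iterate is $\varepsilon$-optimal.

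An $\varepsilon$-optimal point is also $\nu$-optimal for every $\nu\ge\varepsilon$. So if $\mathsf{OPT}\le 1/4$, the output has error at most $\mathrm{Err}(\bar v,\max\{\mathsf{OPT},\varepsilon\})$.

**Proposition 4.2.** With $R_\nu:=\max\{2,c\kappa^{-1/2}\}$, every target satisfies $\mathrm{Err}(\bar v,\nu)\le C\sqrt\kappa$ and
$$\mathrm{Err}(\bar v,\nu)\le C\kappa+C\sup_{r\ge R_\nu}\|b(r\bar v)\|.$$

*Proof.* We may assume that $\nu$ is smaller than a suitable constant. Let $w$ be $\nu$-optimal and put $r=\|w\|$. Comparing $w$ with $\kappa^{-1/2}\bar v$ and using (3.1) and (3.2) gives $F(w)\le C\sqrt\kappa$. Hence $\mathrm{err}(w)\le F(w)/\log2\le C\sqrt\kappa$.

On the other hand, $F(w)\ge\ell(1)\,\mathbb P(|w^\top x|\le1)\ge c\min(1,1/r)$. Therefore
$$r\ge R_\nu.\tag{4.1}$$
By Lemma 3.3(b), the angle $\theta$ between $w$ and $\bar v$ is at most $\pi/2$.

Let $\Delta=w/r-\bar v$, which we may assume is nonzero, and let $w_t=\bar v+t\Delta$ for $t\in[0,1]$. Then $\|w_t\|\le1$, and the component of $\Delta$ orthogonal to $w_t$ has length at least $\|\Delta\|\cos(\theta/2)\ge\|\Delta\|/\sqrt2$.

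In the plane spanned by $w$ and $\bar v$, take coordinates $(z_1,z_2)$ with $z_1$ along $w_t$. On the rectangle $|z_1|\le1/(2Ur)$, $|z_2|\le1/(2U)$, the density is at least $1/U$ and $\ell''(rw_t^\top x)\ge\ell''(1)$. Integrating $(\Delta^\top x)^2$ over this symmetric rectangle gives $\Delta^\top\nabla^2F(rw_t)\Delta\ge c\|\Delta\|^2/r$. By Taylor's theorem,
$$cr\|\Delta\|^2\le F(w)-F(r\bar v)-r\nabla F(r\bar v)^\top\Delta.$$

We also have $F(w)-F(r\bar v)\le r\nu^2$. For $r\le\nu^{-2}$ this follows from $\nu$-optimality, and for larger $r$ it follows from $F(w)\le1$. Using (3.2),
$$c\|\Delta\|^2\le\nu^2+(C\kappa+\|b(r\bar v)\|)\|\Delta\|.$$
Thus $\theta\le C(\kappa+\|b(r\bar v)\|)$. Since $\mathrm{err}(w)\le\nu+C\theta$, the proof is complete. ∎

For near-Gaussian marginals there is a converse, and it needs only random label flips.

**Proposition 4.3.** If $\mathcal D_x$ is near-Gaussian, then for absolute constants $c,C$, every $\bar v$ and every $r\ge C$,
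$$\mathrm{Err}(\bar v,Cr^{-2})\ge c\|b(r\bar v)\|.$$

*Proof.* Flip each label $y^*$ independently with probability $\nu\in(0,1/2]$. Then $\bar v$ is optimal, $\mathsf{OPT}=\nu$, and $\zeta=\nu\,\mathbb E[y^*x]$. We also have
$$F(w)\ge\mathbb E(-yw^\top x)_+\ge\nu\,\mathbb E|w^\top x|\ge c\nu\|w\|.\tag{4.2}$$
So $F$ has a minimizer $w_\nu$. The Hessian is positive definite, so $w_\nu$ is unique and depends continuously on $\nu$. We have $w_{1/2}=0$, and (4.1) shows that $\|w_\nu\|\to\infty$ as $\nu\to0$. We can therefore choose $\nu$ so that $w=w_\nu$ has norm $r$.

Differentiating (3.1) along the ray through $w$ gives
$$\mathbb E(-yw^\top x)_+=w^\top b(w)\le\mathbb E\,e^{-|w^\top x|/2}\le C/r.$$
Together with (4.2), this shows that $\nu\le C/r^2$. In particular, $\nu\le1/4$.

For $\bar u_1\perp\bar u_2$, comparison with the Gaussian gives $\|\nabla^2F(r\bar u_1)\bar u_2\|\le C/r$. Let $\theta$ be the angle between $w$ and $\bar v$. Integrating the Hessian along the arc of length $r\theta$ from $w$ to $r\bar v$ yields $\|\nabla F(r\bar v)\|\le C\theta$. By (3.2), $\|b(r\bar v)\|\le C(\theta+\nu)$.

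Finally, $\mathrm{err}(w)=\nu+(1-2\nu)\,\mathbb P(\mathrm{sgn}(w^\top x)\ne y^*)\ge c(\nu+\theta)$. ∎

## 5 Few Halfspaces Are Hard for Gradient Descent

In this section $H$ is a subspace of dimension $k\ge2$ on which $\mathcal D_x$ is anti-concentrated. Constants may depend on $U$ and $k$, but not on $d$.

### 5.1 Targets Drawn from a Prior

Fix $\beta\in[1,3]$, $\sigma\in(0,2]$ and $A\ge1$. We consider priors $\mu$ on the unit sphere of $H$ such that, for some unit vector $\bar v_0\in H$,
$$\mathrm{supp}\,\mu\subseteq B(\bar v_0,\sigma),\qquad\mu(B(v,\rho))\le A(\rho/\sigma)^\beta\quad\text{for all }v\text{ and }\rho>0.\tag{5.1}$$

The key point is that the functions $\psi(r\bar v^\top x)$ for different targets are nearly orthogonal, so one density cannot correlate with many of them.

**Lemma 5.1.** Let $G,G'$ be jointly Gaussian standard normals with correlation $\cos\theta$. For $r,r'\ge R>0$,
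$$|\mathbb E\,\psi(rG)\psi(r'G')|\le\min\{R^{-1},\ R^{-4}\sin^{-3}\theta\}.$$

*Proof.* The first bound follows from Cauchy–Schwarz and $\mathbb E\psi(rG)^2\le1/r$.

For the second, let $s=\sin\theta>0$. Since $\psi$ is odd, we may replace the joint density by its part that is odd in each variable. That part is
$$\frac1{2\pi s}\exp\Big(-\frac{t^2+t'^2}{2s^2}\Big)\sinh\Big(\frac{tt'\cos\theta}{s^2}\Big).$$
As $|\sinh u|\le|u|e^{|u|}$, its absolute value is at most $|tt'|/(2\pi s^3)$. Now use $\int|t\psi(rt)|\,dt\le2/r^2$. ∎

The vector $b$ has $d$ coordinates, and bounding them one at a time would cost a factor $\sqrt d$. We avoid this by replacing $x$ with its conditional mean given a discretized projection onto $H$. Sub-exponential tails force that conditional mean to have logarithmic norm.

**Lemma 5.2.** For $R\ge2$, let $T_R(\bar v):=\max_{R\le r\le2R}\|b(r\bar v)\|$. If $\mu$ satisfies (5.1), then
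$$\int T_R\,d\mu\le C\sqrt A\ \sigma^{(1-\beta)/2}R^{-(\beta+1)/2}\log^{k/2+2}R.$$

*Proof.* We will use the growth condition in (5.1) only for $\rho\ge1/R$. If $\sigma<1/R$, we may therefore replace $\sigma$ by $1/R$, which does not increase the claimed bound. So assume $\sigma\ge1/R$.

Let $z$ be the projection of $x$ onto $H$, with density $p\le U$. Put $L=\log R$ and $\lambda=4U\sqrt k\,L\geq 1$. In the first two steps, fix $\bar v\in\mathrm{supp}\,\mu$ and $r\in[R,2R]$, and write $f=\psi(r\bar v^\top z)$.

*Step 1: conditioning.* Partition $H$ into congruent cubes of diameter $R^{-4}$. Let $Q$ be the cube containing $z$, and set $m(z)=\mathbb E[x\mid Q]$. Then
$$b(r\bar v)-\mathbb E[fm]=\mathbb E\big[(f-\mathbb E[f\mid Q])\,x\big].$$
On cubes that miss the hyperplane $\bar v^\perp$, the oscillation of $f$ is at most $2R^{-3}$. The remaining cubes have total probability at most $\phi_{\bar v}(R^{-4})\le CR^{-4}$. By Lemma 3.3(d),
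$$\|b(r\bar v)-\mathbb E[fm]\|\le CR^{-2}.$$

*Step 2: truncation.* Let $\Omega\subseteq H$ be the set where
$$\|z\|\le\lambda,\qquad\mathbb P(Q)\ge R^{-5k-4},\qquad|\bar v_0^\top z|\le2\sigma\lambda.$$
This set does not depend on $\bar v$ or $r$. We check that $f$ is negligible outside it.

- The first condition fails with probability at most $kUR^{-4}$, by a union bound over coordinates.
- At most $CR^{5k}$ cubes meet $B(0,\lambda)$. So the first condition holds and the second fails with probability at most $CR^{-4}$.
- If the first condition holds and the third fails, then $r|\bar v^\top z|\ge R\sigma\lambda\ge4L$. In that case $|f|\le R^{-4}$.

Hence $\mathbb E[f^2\mathbb 1_{\Omega^c}]\le CR^{-4}$. By Jensen's inequality, Lemma 3.3(d) also holds with $m$ in place of $x$. Therefore
$$\|b(r\bar v)-\mathbb E[fm\mathbb 1_\Omega]\|\le CR^{-2}.\tag{5.2}$$

On $\Omega$, Lemma 3.3(c) applied to the event $Q$ and the direction of $m$ gives $\|m\|\le CL$. Lemma 3.3(a) gives $\mathbb P(\Omega)\le C\sigma L$. Let $g$ be the density of $N(0,\lambda^2I)$ on $H$, so that $g\ge c\lambda^{-k}$ on $\Omega$. The $\mathbb R^d$-valued function $h:=mp\mathbb 1_\Omega/g$ then satisfies
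$$\int\|h\|^2g\le CL^2\lambda^k\,\mathbb P(\Omega)\le C\sigma L^{k+3}.\tag{5.3}$$

*Step 3: averaging over the prior.* Since $b$ is continuous, there are Borel maps $r(\bar v)\in[R,2R]$ and $\bar u(\bar v)$ with $\bar u(\bar v)^\top b(r(\bar v)\bar v)\ge T_R(\bar v)/2$. Define
$$\Psi(z):=\int\psi(r(\bar v)\bar v^\top z)\,\bar u(\bar v)\,d\mu(\bar v).$$
By (5.2) and Cauchy–Schwarz,
$$\int T_R\,d\mu\le CR^{-2}+2\int (h^\top\Psi)\,g\le CR^{-2}+2\Big(\int\|h\|^2g\Big)^{1/2}\Big(\int\|\Psi\|^2g\Big)^{1/2}.\tag{5.4}$$
Expand the square and apply Lemma 5.1, noting that $\lambda r(\bar v)\ge R$. With $\theta$ the angle between $\bar v$ and $\bar v'$,
$$\int\|\Psi\|^2g\le\iint\min\{R^{-1},R^{-4}\sin^{-3}\theta\}\,d\mu(\bar v)\,d\mu(\bar v').$$

For fixed $\bar v$, the set where $\sin\theta\le\rho$ lies in $B(\bar v,2\rho)\cup B(-\bar v,2\rho)$. We sum over the $O(L)$ values $\rho=2^j/R\le2$ with $j\ge0$. Since $\beta\le3$,
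$$\int\|\Psi\|^2g\le C\sum_\rho R^{-4}\rho^{-3}A(\rho/\sigma)^\beta\le CA\sigma^{-\beta}R^{-1-\beta}L.$$
Substitute this and (5.3) into (5.4). The term $CR^{-2}$ is absorbed because $\beta\le3$, $A\ge1$ and $\sigma\le2$. ∎

**Theorem 5.3.** If $\mu$ satisfies (5.1), then for every $\nu\in(0,1/4]$,
$$\int\mathrm{Err}(\bar v,\nu)\,d\mu(\bar v)\le C\sqrt A\ \sigma^{(1-\beta)/2}\,\nu^{(\beta+1)/4}\log^{k/2+3}(1/\nu).$$

*Proof.* By Proposition 4.2,
$$\mathrm{Err}(\bar v,\nu)\le C\kappa+C\sum_{j\ge0}T_{2^jR_\nu}(\bar v).\tag{5.5}$$
Integrate and apply Lemma 5.2. The resulting series is at most a constant times its first term, and $R_\nu^{-(\beta+1)/2}\le C\nu^{(\beta+1)/4}\log(1/\nu)$. ∎

At $\beta=1$ we recover the worst-case rate, and at $\beta=3$ the rate is nearly linear. The supremum over label noise is inside the integral, so the adversary sees the target before acting. The marginal need not have a density on $\mathbb R^d$, only on $H$.

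### 5.2 The Dimension of the Exceptional Set

We use Frostman's lemma (Mattila, 1995, Theorem 8.8). It states that a Borel set with positive $\mathcal H^\beta$ measure contains the support of a nonzero finite measure $\mu$ with $\mu(B(v,\rho))\le\rho^\beta$ for all $v$ and $\rho$.

**Corollary 5.4.** For each $\alpha\in(1/2,1]$ there is a Borel set $N_\alpha$ with $\mathcal H^{4\alpha-1}(N_\alpha)=0$ such that every unit vector $\bar v\in H\setminus N_\alpha$ satisfies
$$\mathrm{Err}(\bar v,\nu)\le C_{\bar v}\,\nu^\alpha\log^{k/2+5}(1/\nu)\qquad\text{for all }\nu\in(0,1/4].$$
In particular, if $\mathcal D_x$ has a bounded density on $\mathbb R^d$, then $\dim\{\bar v:a(\bar v)<\alpha\}\le4\alpha-1$.

*Proof.* Let $\beta=4\alpha-1$. Let $N_\alpha$ be the set of unit vectors in $H$ for which $T_{2^n}(\bar v)>2^{-2\alpha n}n^{k/2+4}$ infinitely often.

Suppose $\mathcal H^\beta(N_\alpha)>0$. Frostman's lemma gives a prior supported in $N_\alpha$ that satisfies (5.1) with $\sigma=2$ and some $A$. By Lemma 5.2 and Markov's inequality, the $n$th event has prior probability $O(n^{-2})$. The Borel–Cantelli lemma then gives $\mu(N_\alpha)=0$, a contradiction.

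For $\bar v\notin N_\alpha$, the claimed bound follows from Proposition 4.2 by summing over dyadic scales. For the last statement, take $H=\mathbb R^d$ and increase $U$ if necessary. ∎

### 5.3 Perturbed Targets

Let $\bar v_0$ be arbitrary, let $W\perp\bar v_0$ be any subspace of dimension $s\ge3$, and let $\sigma\in(0,1]$. The *$\sigma$-perturbation of $\bar v_0$ along $W$* is
$$\bar v=\frac{\bar v_0+\sigma\xi}{\|\bar v_0+\sigma\xi\|},\qquad\xi\text{ uniform in the unit ball of }W.$$

**Corollary 5.5.** Suppose $\mathcal D_x$ is anti-concentrated on $\mathrm{span}(\bar v_0,W)$, and let $\nu\in(0,1/4]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the perturbation,
$$\mathrm{Err}(\bar v,\nu)\le C\,\delta^{-3/(2s)}\ \frac\nu\sigma\ \log^{(s+7)/2}(1/\nu),$$
where $C$ depends only on $U$ and $s$. The same bound without the factor involving $\delta$ holds in expectation.

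*Proof.* The law $\mu$ of $\bar v$ is supported in $B(\bar v_0,\sigma)$. The map $\xi\mapsto\bar v$ multiplies distances by at least $c\sigma$, so $\mu(B(v,\rho))\le C(\rho/\sigma)^s$.

If we condition $\mu$ on an event of probability at least $\delta$, every ball of radius $\rho$ has mass at most
$$\min\{1,C\delta^{-1}(\rho/\sigma)^s\}\le(C/\delta)^{3/s}(\rho/\sigma)^3.$$
The conditioned prior therefore satisfies (5.1) with $\beta=3$ and $A=(C/\delta)^{3/s}$.

Let $Y(\bar v)$ be the right side of (5.5). The proof of Theorem 5.3, with $k=s+1$, shows that the conditional mean of $Y$ is at most the stated bound. The event that $Y$ exceeds this bound must then have probability less than $\delta$. Applying the same estimate without conditioning gives the bound in expectation. ∎

Already for $s=3$, the expected error is $O(\sigma^{-1}\nu\log^5(1/\nu))$. Up to logarithms, this improves on $\sqrt\nu$ as soon as $\sigma\gg\sqrt\nu$.

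## 6 The Upper Bounds Are Sharp

### 6.1 Regular Priors and the Exceptional Set

Call a prior *$\beta$-regular* if $\mu(B(v,\rho))\asymp\rho^\beta$, uniformly over $v\in\mathrm{supp}\,\mu$ and $\rho\le1$. Such priors exist for every $\beta\in(0,d-1]$. For example, map a product of self-similar Cantor measures (or Lebesgue measure, if $\beta=d-1$) to a spherical cap by a bi-Lipschitz chart. Put
$$\alpha(\beta):=\min\big\{1,\ \max\{1/2,(\beta+1)/4\}\big\}.$$

**Theorem 6.1.** Let $d\ge2$, and for $j=1,2,\dots$ let $\mu_j$ be a $\beta_j$-regular prior.

(a) Every well-behaved marginal with bounded density has $a(\bar v)\ge\alpha(\beta_j)$ for $\mu_j$-almost every $\bar v$.

(b) There is a near-Gaussian marginal with $a(\bar v)=\alpha(\beta_j)$ for $\mu_j$-almost every $\bar v$, for all $j$ simultaneously.

(c) There is a near-Gaussian marginal with $\dim\{\bar v:a(\bar v)<\alpha\}=\min\{4\alpha-1,d-1\}$ for all $\alpha\in(1/2,1]$.

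*Proof.* A $\beta$-regular prior gives no mass to sets that are $\mathcal H^{\beta'}$-null for some $\beta'\le\beta$. So (a) follows from Corollary 5.4 and the bound $\mathrm{Err}\le C\sqrt\kappa$.

We turn to (b), where constants may depend on $d$ and on the prior. Random label flips show that $\mathrm{Err}(\bar v,\nu)\ge\nu$, so $a(\bar v)\le1$. By (a), it suffices to arrange that $a(\bar v)\le(\max\{\beta_j,1\}+1)/4$ almost everywhere.

*One scale.* Fix a $\beta$-regular prior $\mu$ and $r\ge8$, and let $\beta_+=\max\{\beta,1\}$. Take a maximal $1/(4r)$-separated set $\{\bar v_i\}$ in $\mathrm{supp}\,\mu$, and choose $\bar u_i\perp\bar v_i$. Define
$$S_i=\{x:\ \|x\|\le2,\ \ 1/r\le|\bar v_i^\top x|\le2/r,\ \ |\bar u_i^\top x|\ge1\},$$
$$g_i(x)=\mathrm{sgn}(\bar v_i^\top x)\,\mathrm{sgn}(\bar u_i^\top x)\,\mathbb 1_{S_i}(x),\qquad M=\sum_i\mathbb 1_{S_i}.$$
If $\theta_{il}$ is the angle between $\bar v_i$ and $\bar v_l$, then
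$$\mathcal N(S_i)\ge c/r,\qquad\mathcal N(S_i\cap S_l)\le C\min\{r^{-1},(r^2\sin\theta_{il})^{-1}\}.$$
By regularity and separation, for each $\rho\ge1/r$ at most $C(r\rho)^\beta$ indices $l$ have $\sin\theta_{il}\le\rho$. Summing over dyadic $\rho$ gives $\int_{S_i}M\,d\mathcal N\le Cr^{\beta_+-2}\log r$. By Jensen's inequality,
$$\int_{S_i}M^{-1/2}d\mathcal N\ge\mathcal N(S_i)^{3/2}\Big(\int_{S_i}M\,d\mathcal N\Big)^{-1/2}\ge\frac{c\,r^{-(\beta_++1)/2}}{\sqrt{\log r}}.\tag{6.1}$$

Let $\omega_i$ be independent standard normals. Set $f=M^{-1/2}\sum_i\omega_ig_i$, with $f=0$ where $M=0$. For each $x$, the value $f(x)$ is either zero or standard normal.

Given $\bar v\in\mathrm{supp}\,\mu$, choose $i$ with $\|\bar v-\bar v_i\|\le1/(4r)$, and consider the linear functional
$$\mathcal L(f):=\int f(x)\,\psi(r\bar v^\top x)\,\bar u_i^\top x\ d\mathcal N(x).$$
On $S_i$, the number $r\bar v^\top x$ has the sign of $\bar v_i^\top x$ and absolute value in $[1/2,5/2]$. Hence $g_i(x)\psi(r\bar v^\top x)\bar u_i^\top x\ge c$ on $S_i$. The random variable $\mathcal L(f)$ is a centered Gaussian, and its standard deviation is at least the coefficient of $\omega_i$. That coefficient is at least a constant times the right side of (6.1).

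*All scales.* Assign each integer $n\ge3$ to one of the priors, so that every prior is used infinitely often. Let $f_n$ be the function just constructed for that prior at scale $r_n=2^n$, independently for different $n$. Let $\tilde f_n$ be $f_n$ clipped to $[-n,n]$, and put
$$h=1+\sum_{n\ge3}n^{-3}\tilde f_n\in[0.6,1.4].$$
The marginal proportional to $h\,d\mathcal N$ is near-Gaussian.

Fix one of the priors $\mu$, a point $\bar v$ in its support, and an index $n$ assigned to it. Let $\mathcal L$ be the functional for $\bar v$ at scale $r_n$, and put $t_n=n^{-5}r_n^{-(\beta_++1)/2}$. Then
$$\mathcal L(h)=n^{-3}\mathcal L(f_n)+Y+Y',$$
where $Y$ is independent of $f_n$ and $Y'=n^{-3}\mathcal L(\tilde f_n-f_n)$. The Gaussian tail bound gives $\mathbb E|Y'|\le Ce^{-n^2/2}$. Gaussian anti-concentration, applied conditionally on $Y$, and Markov's inequality give
$$\mathbb P(|\mathcal L(h)|\le t_n)\le Cn^{-3/2}+Ce^{-n^2/2}/t_n.$$
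This is summable in $n$. Also, $\|b(r_n\bar v)\|\ge|\mathcal L(h)|/2$.

By Borel–Cantelli and Fubini, almost every realization of $h$ has the following property. For each of the priors and almost every $\bar v$ under it, $\|b(r_n\bar v)\|\ge t_n/2$ for infinitely many $n$. Proposition 4.3 then gives $\mathrm{Err}(\bar v,Cr_n^{-2})\ge ct_n$ infinitely often. Thus $a(\bar v)\le(\beta_++1)/4$, which proves (b).

For (c), apply (b) with one prior for each rational $\beta\in[1,d-1]$. Whenever $\beta<4\alpha-1$, the set $\{a<\alpha\}$ has full measure under a $\beta$-regular prior, so its dimension is at least $\beta$. Corollary 5.4 supplies the upper bound. ∎

### 6.2 Perturbed Targets

The dependence on $\sigma$ in Corollary 5.5 is forced by an explicit product distribution.

**Theorem 6.2.** Let $\mathcal D_x$ be proportional to $\big(1+\tfrac12\cos(\bar v_0^\top x/\sigma)\big)\,d\mathcal N$, which is near-Gaussian. Let $\bar v$ be the $\sigma$-perturbation of $\bar v_0$ along any $W$ of dimension at least three. With probability at least $7/8$,
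$$\mathrm{Err}(\bar v,\nu)\ge c\,\nu/\sigma\qquad\text{for all }\nu\le c\sigma^2,$$
where $c$ is an absolute constant.

*Proof.* Write $\bar v_0/\sigma=t\bar v+u$ with $u\perp\bar v$. Then $1/(2\sigma)\le t\le1/\sigma$. With probability at least $7/8$ we have $\|\xi\|\ge1/2$, and in that case $1/3\le\|u\|\le1$.

Let $Z\in[1,3/2]$ be the normalizing constant of the marginal, and let $G$ be standard normal. Expanding the cosine shows that the component of $b(r\bar v)$ orthogonal to $\bar v$ equals
$$-\frac1{2Z}\,u\,e^{-\|u\|^2/2}\ \mathbb E[\psi(rG)\sin(tG)].$$
Since $|\sin z-z|\le|z|^3/6$, for $r\ge C/\sigma$ we have
$$\mathbb E[\psi(rG)\sin(tG)]\ge ctr^{-2}-Ct^3r^{-4}\ge\frac{c'}{\sigma r^2}.$$
Now apply Proposition 4.3 with $r=\sqrt{C/\nu}$. ∎

## 7 Conclusion and Future Work

The square-root loss of logistic regression arises when the soft margin function changes quickly as the halfspace rotates, and a bounded density allows this for only a few halfspaces. We found the largest possible dimension of the set of hard targets at every error exponent. We also found, up to logarithms, how large a perturbation is needed to escape that set.

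Our results concern the logistic loss. They use the lower bound on two-dimensional densities in Definition 3.1, which the $\tilde O(\mathsf{OPT}^{1/2})$ bound of Frei et al. does not require. We have not optimized the logarithmic factors or the running time. It would be interesting to determine the exceptional set without the density lower bound, and for losses with heavier tails.

## Appendix A. Proof of Lemma 4.1

Let $g_t=\ell'(y_tw_t^\top x_t)y_tx_t$, so that $w_{t+1}=w_t-\eta g_t$ and $\|g_t\|\le\|x_t\|$. Since $-z\ell'(z)\le1/2$ for all $z$,
$$\|w_{t+1}\|^2\le\|w_t\|^2+\eta+\eta^2\|x_t\|^2.$$
As $\eta B_X^2\le1$, it follows that $\mathbb E\|w_t\|^2\le2\eta t$.

Let $V=\varepsilon^{-2}$, and let $w^*$ minimize $F$ over $B(0,V)$. Define
$$M_T=\sum_{t<T}(\nabla F(w_t)-g_t)^\top(w_t-w^*).$$
This is a sum of martingale differences, so $\mathbb EM_T^2\le B_X^2T(4\eta T+2V^2)$. By convexity and the usual telescoping of $\|w_t-w^*\|^2$, the average iterate $\hat w$ satisfies
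$$F(\hat w)-F(w^*)\le\frac{V^2}{2\eta T}+\frac\eta{2T}\sum_{t<T}\|x_t\|^2+\frac{|M_T|}T.$$
The right side is nonnegative. For $T\ge V^2/\eta^2$, its expectation is at most
$$\eta B_X^2+B_X\sqrt{6\eta}\le4B_X\sqrt\eta=\delta\varepsilon^2.$$
Markov's inequality completes the proof. ∎
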